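# Which Sources Does Simultaneous Blind Extraction Find? Selection Rule and Number of Runs for the Cumulant Gradient Flow

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cruces-Alvarez, Cichocki, and Amari observed that their algorithm for extracting $P$ out of $N$ sources often misses some desired sources, but that two or three runs with deflation usually recover them all. We analyze the infinite-sample, continuous-time algorithm with equal weights and a uniformly random start. We assume that the nonzero source cumulants have one sign and comparable size, and that $P\le N^\gamma$ with $\gamma<1/4$ ($\gamma<1/6$ for skewness). For odd orders, the sign of the activation is held fixed and at most $N^\gamma$ cumulants are nonzero. We prove that, with probability tending to one, the outputs converge to the sources assigned by an explicit greedy matching. For even orders and two classes of sources, this gives sharp thresholds for the number of runs. For five outputs and five equally skewed sources, the limiting success rates after one, two, and three runs are 22.5%, 96.2%, and 99.9%. The published rates were 22%, 96%, and 100%.**

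***Index Terms*—Blind signal extraction, cumulants, deflation, global convergence, Stiefel manifold.**

## I. Introduction

Blind signal extraction seeks a few interesting sources in a large mixture without separating the others. Cruces-Alvarez, Cichocki, and Amari [1] gave contrasts whose global maxima extract the $P$ sources of largest index, and found the local stability conditions of the gradient algorithm of [2]. For small steps, any $P$ sources with nonzero cumulants form a stable solution. The local theory therefore cannot say which sources are found. It was reported in [1], from experiments, that two or three runs are usually enough. This letter determines which sources are found and when that observation is true.

For one output, the behavior is well understood [3], and tensor power iteration selects the component with the largest weighted initial overlap [4]. The greedy rule for several outputs is due to Ben Arous, Gerbelot, and Piccolo [5], [6], who obtained it for noisy tensor estimation with a fixed number of components. Ren *et al.* [7] obtained a similar rule for wide neural networks, without an orthogonality constraint and with far fewer components than dimensions. Competition in online independent component analysis is studied in [8], and a data-dependent initialization aimed at the strongest components is given in [9].

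Here the number of orthogonal outputs may grow as a power of $N$, and for even orders all $N$ sources may compete for them. This competition produces the thresholds in Theorem 3. When $P$ and the number of nonzero cumulants are bounded, Theorem 1 is essentially a noiseless form of the rule in [5], [6].

The model is $\mathbf X=\mathbf{AS}$, with independent normalized sources and orthogonal $\mathbf A$. The outputs are $\mathbf Y=\mathbf{UX}=\mathbf{GS}$, where $\mathbf G$ is $P\times N$ and $\mathbf{GG}^T=\mathbf I_P$. Fix an order $r\ge3$, put $s=r-2$, and let $\kappa_j$ be the $r$th cumulant of $S_j$.

All limits are for $N\to\infty$, and "w.h.p." means with probability tending to one. We write $x\prec y$ or $x=O_\prec(y)$ if $|x|\le N^{o(1)}y$, uniformly in indexes and times.

## II. Extraction Algorithm and Greedy Matching

The natural gradient flow of $\frac1r\sum_iC^r_{Y_i}=\frac1r\sum_{i,j}\kappa_jG_{ij}^r$ is

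$$\dot{\mathbf G}=\mathbf F-\mathbf G\mathbf F^T\mathbf G,\qquad F_{ij}=\kappa_jG_{ij}^{s+1}.\tag{1}$$

For even $r$ and cumulants of one sign, taken to be positive, this is the infinite-sample, small-step limit of [1, eq. (16)] with $\mathbf D=\mathbf I$ and $\alpha_r=1$. For odd $r$, it is the same limit with the sign factor in the activation held fixed. In that case $\kappa_j\ge0$ can be arranged by changing the signs of sources.

Let $K$ be the number of nonzero cumulants. We make the following *assumptions*.

1. Each $\kappa_j$ lies in $\{0\}\cup[c_0,1]$, for a fixed $c_0>0$.
2. $P\le N^\gamma$, where $\gamma<1/4$ is fixed, and $\gamma<1/6$ if $r=3$.
3. If $r$ is odd, then $K\le N^\gamma$.
4. The start is uniform: $\mathbf G(0)=(\mathbf{ZZ}^T)^{-1/2}\mathbf Z$, where $\mathbf Z$ has independent standard Gaussian entries.

The *greedy matching* of a matrix of scores picks the largest positive score, deletes its row and column, and repeats while a positive score remains. An entry is *left over* if its row and column are unmatched and its column has $\kappa_j>0$.

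We use the scores $\kappa_jZ_{ij}^s$. Lower a level $v$ from infinity, making the picks as they are met. Given the past, the remaining scores are independent and conditioned to lie below $v$. Each remaining entry of column $j$ is therefore picked at unit rate in the clock

$$\Lambda_j(v)=-\log\Pr(\kappa_jZ^s\le v).\tag{2}$$

Put $\omega=N^{-1/4}$ if $r\ge4$ and $\omega=N^{-1/6}$ if $r=3$. Fix $0<\sigma<1/(20s)$ so small that $M=N^{-3\sigma}/\omega\ge N^\gamma$. Let $\eta=1/\log\log N$. We define a level $\theta$ and a set of *hot* columns. The other columns are *cold*.

- *Sparse case, $K\le3M$.* Let $\theta=(\log N)^{-s}$. A column is hot if $\kappa_j>0$.
- *Dense case, $K>3M$.* Here $r$ is even. Order the $\kappa_j$ decreasingly and define $\theta$ by $\sum_{j>P}\Pr(\kappa_jZ^s>\theta)=\log^2N$, so that $1\le\theta\prec1$ for large $N$. Column $j$ is hot if $j\le P$, if it has a score above $(1-\eta)\theta$, or if it has an entry with $|Z_{ij}|>\log N$.

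For an unpicked entry $e=(i,j)$, let $v_e$ be the largest of $\theta$ and the scores of the picks in its row and column. Its *gap* is $g_e=\min\{1,\,1-\kappa_jZ_e^s/v_e\}$.

*Lemma 1:* Under Assumptions 1–4, the following hold w.h.p.

1. All $|Z_e|\le\log N$, and there are $O_\prec(M)$ hot columns.
2. All picks have score above $\theta$. For even $r$, nothing is left over. For odd $r$, at most $\log N$ entries are left over, and their scores are below $-\theta$.
3. All $g_e\ge1/(M\log^3N)$, and $\sum1/g_e\prec M$ over any set of $O_\prec(M)$ unpicked entries.

*Proof:* Let $\tau(x)=\Pr(|Z|>x)$. Gaussian tail estimates give $\tau((1-\eta)x)\le N^{O(\eta)}\tau(x)+N^{-2}$. The expected number of hot columns is thus $O_\prec(M)$, which gives part 1.

In the dense case, run the procedure without row $i$. It takes fewer than $P$ columns. Row $i$ has no score above $\theta$ in the other columns with probability at most $e^{-\log^2N}$. So all rows are matched above $\theta$ w.h.p.

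In the sparse case, put $v=x^s$ with $1/\log N\le x\le1$. The rates (2) are at least $c|dx|$ for odd $r$ and $c|dx|/x$ for even $r$, where $c>0$ is constant. Measure time in this common clock. The shorter side of the remaining block of nonzero columns drops by one at each pick. Hence the mean time spent with at least $n$ entries in that block is at most

$$\sum_{f\ge1}\frac1{\max(n,f^2)}\le\frac3{\sqrt n}.$$

For even $r$, the available time diverges, so nothing remains w.h.p. For odd $r$, at most $\sqrt{\log N}$ entries remain w.h.p., and each has score at least $-\theta$ with conditional probability $O(1/\log N)$. This gives part 2.

For part 3, compute $v_e$ from the procedure run without entry $e$. This value is independent of $Z_e$ and agrees with the previous one if $e$ is unpicked. Moreover, $e$ is picked whenever its score exceeds it. For $g\le\log^{-2}N$,

$$\Pr\big((1-g)v\le\kappa_jZ^s\le v,\ |Z|\le\log N\big)\le Cg\log^2N\,\Pr(\kappa_jZ^s>v).$$

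There are at most $P$ picks, so the expected number of such entries with gap at most $g$ is at most $CgP\log^2N$. Markov's inequality and summation over dyadic $g$ prove the claim. □

## III. Global Convergence Analysis

*Theorem 1:* Under Assumptions 1–4, w.h.p. the scores $\kappa_jG_{ij}(0)^s$ and $\kappa_jZ_{ij}^s$ have the same greedy matching, and the solution of (1) satisfies

$$\lim_{t\to\infty}G_{ij}(t)=\begin{cases}\operatorname{sign}G_{ij}(0),&(i,j)\text{ is picked},\\0,&(i,j)\text{ is not picked and }\kappa_j>0.\end{cases}$$

*Proof:* We show that each entry follows a scalar equation until its row or column is taken, and that each capture disturbs the other entries by much less than their gaps. Work on the event of Lemma 1, and put

$$\mu=M^{\max(1,2/s)},\qquad\Delta=\mu/\sqrt N\le N^{-3\sigma}\omega.$$

The entries of $\mathbf{ZZ}^T/N-\mathbf I$ are $O_\prec(N^{-1/2})$ w.h.p. Expanding the inverse square root gives

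$$\sqrt N\,\mathbf G(0)=(\mathbf I+\mathbf E^0)\mathbf Z,\qquad E^0_{ik}\prec N^{-1/2}.\tag{3}$$

Thus $\sqrt NG_e(0)-Z_e\prec\Delta$. By Lemma 1, every unpicked positive score is still beaten by a pick in its row or column. The two matchings therefore agree.

*Step 1: Change of variables.* Rescale time and the cumulants so that $\theta=1/s$. The positive $\kappa_j$ are then $N^{o(1)}$, and they are bounded in the dense case. The equation $V'=\kappa_jV^{s+1}$ has the solution

$$\phi_j(z,u)=z(1-s\kappa_juz^s)^{-1/s}.$$

Put $\bar V_{ij}(u)=\phi_j(Z_{ij},u)$. For a pick $(k,l)$, this blows up at $T_k=1/(s\kappa_lZ_{kl}^s)<1$. For an unpicked entry, put $D_e=\theta/v_e$. This is the least of 1 and the times $T_k$ of the picks in its row and column.

Given the set of hot columns, the cold entries are independent, symmetric, and identically distributed within each column. Using this conditional law, define for $0\le u\le1+\omega$

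$$\lambda(u)=\frac1N\sum_{l\text{ cold}}\kappa_lE[\bar V_{1l}(u)^r],\qquad a(u)^{-2}=1+2\int_0^u\lambda.$$

Then $0\le\lambda\le\eta^{-C}$, $a\le1$, and $1/a\prec1$. Substituting $\sqrt N\mathbf G=a\mathbf V$ and $dt/du=N^{s/2}a^{-s}$ in (1) gives

$$\mathbf V'=\mathbf f-a^2(\mathbf H-\lambda\mathbf I)\mathbf V,\qquad f_{ij}=\kappa_jV_{ij}^{s+1},\quad\mathbf H=\mathbf V\mathbf f^T/N.\tag{4}$$

Call a matched row $k$ *waiting* before $T_k-\omega$ and *finished* after $T_k+\omega$. The interval between is its *window*. For its pick $(k,l)$, define

$$y_k=|V_{kl}|,\qquad\beta_k=\frac{a^2\kappa_ly_k^r}N,\qquad m_k=n_l=\exp\Big(-\int_0^{\min(u,T_k+\omega)}\beta_k\Big).$$

Set $m_i=1$ and $n_j=1$ for unmatched rows and columns. Write $V_{ij}=m_in_jW_{ij}$ for unpicked entries, and $W_e=V_e$ for picks. Define $z_e$ by $W_e=\phi_j(z_e,u)$. Then

$$z_e'=(1-s\kappa_juz_e^s)^{1+1/s}\,(W_e'-\kappa_jW_e^{s+1}).\tag{5}$$

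While $z_e\prec1$, the first factor times $|W_e|^q$ is $O_\prec(1)$ for $0\le q\le s+1$.

Finally, put

$$B_e=g_e^{-1/s}\log^2N,\qquad L_{ik}=\frac1N\sum_{l\text{ cold}}\kappa_lW_{il}W_{kl}^{s+1},$$

and define $\xi_k$ by the equation of $x_k=ay_k\le\sqrt N$:

$$x_k'=a^{-s}\kappa_lx_k^{s+1}(1-x_k^2/N)+\xi_k.\tag{6}$$

In the sparse case, $\lambda$ and all $L_{ik}$ vanish.

*Step 2: Continuity hypotheses.* Suppose that the following hold up to some time $u_*\le1+\omega$.

- (a) For unpicked entries, $|z_e-Z_e|\le N^\sigma\omega$ until $D_e+\omega$, and $|W_e|\le B_e$ afterwards.
- (b) For picks, $|z_e-Z_e|\le N^{-\sigma}\omega$ until $T_k-\omega$, and $\int_{T_k-\omega}^u|\xi_k|\le N^\sigma$ afterwards.
- (c) If rows $i,k$ are waiting, then $|L_{ik}-\lambda\delta_{ik}|\le N^{\sigma-1/2}$.

We will improve every bound strictly, so that they hold up to $1+\omega$. At time zero, (a) and (b) follow from (3), and (c) follows from Step 6.

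The gaps are at least $N^{3\sigma-o(1)}\omega$, so (a) gives $|W_e|\le B_e/2$ until $D_e+\omega$. Thus $|W_e|\le B_e$ throughout, and $L_{ik}\prec1$. By Lemma 1, sums over $O_\prec(M)$ unpicked entries satisfy

$$\sum B_e\prec M,\qquad\sum B_e^2\prec\mu,\qquad\sum B_e^{s+1}\prec M^{1+1/s}.\tag{7}$$

*Step 3: Growth of a pick.* While row $k$ waits, (b) gives $y_k^{-s}=(1+o(1))s\kappa_l(T_k-u)$. In this period,

$$1-m_k\le\int\beta_k\prec\omega^{-2/s}/N\le N^{-1/2}.\tag{8}$$

At the start of the window, $x_k=N^{o(1)}\omega^{-1/s}\gg N^\sigma$. From then on, $\tilde x_k=x_k-\int_{T_k-\omega}^u\xi_k$ is nondecreasing and equals $(1+o(1))x_k$. In particular, the pick keeps its sign.

Until $\tilde x_k=\sqrt N/2$, equation (6) gives $(\tilde x_k^{-s})'\le-0.7s\kappa_la^{-s}$. The factor $a$ varies by a factor $1+o(1)$ over the window, so this level is reached by $T_k+\omega/2$. Afterwards $\beta_k\ge N^{s/2-o(1)}$. Hence finished rows have $m_k\le e^{-N^{1/4}}$.

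Integrating with respect to $\tilde x_k$ during the growth, and using the decay of $m_k$ afterwards, we obtain

$$\int m_ky_k^q\,du\prec1+N^{(q-s)/2},\qquad0\le q\le s+1.\tag{9}$$

*Step 4: Interactions through hot columns.* For any entry $e=(i,j)$, let

$$R_e=\frac1{Nm_in_j}\sum_{k,\ l\text{ hot}}|V_{il}f_{kl}V_{kj}|,$$

omitting the terms in which $(k,l)$ is the pick of row $i$ or of column $j$. The omitted terms give the damping rates $\beta$. We claim that

$$\int R_e\,du\prec\Delta.\tag{10}$$

Any other pick $(k,l)$ contributes at most $N^{-1}B_{il}B_{kj}\kappa_lm_k^2y_k^{s+1}$. By (7), (9), and the Cauchy–Schwarz inequality, these terms integrate to $O_\prec(\mu/\sqrt N)$.

For unpicked $(k,l)$, we have $f_{kl}\prec m_k^2n_l^2B_{kl}^{s+1}$. Put

$$p_l=n_l^2|V_{il}|/m_i,\qquad q_k=m_k^2|V_{kj}|/n_j.$$

These coordinates are at most the corresponding $B$ at unpicked entries, and equal the corresponding $my$ at picks. By (7), the matrix of the $B_{kl}^{s+1}$ over hot columns, with zeros at picks, has row and column sums $O_\prec(M^{1+1/s})$. The same bound holds for its operator norm. The remaining terms therefore contribute at most $N^{o(1)}$ times

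$$\frac{M^{1+1/s}}N\int\|p\|\|q\|\,du\prec\frac{M^{1+1/s}}N\big(\mu+N^{1-s/2}\big)\prec\Delta.$$

This proves (10).

*Step 5: Improvement of (a) and (b).* For an unpicked entry and $u\le D_e+\omega$, equation (4) reads

$$W_e'=\kappa_j(m_in_j)^sW_e^{s+1}+a^2(\lambda-m_i^rL_{ii})W_e+O(R_e+Q_e),\tag{11}$$

where $Q_e=\sum_{k\ne i}m_k|L_{ik}|q_k$. For a pick, the first term is replaced by $\kappa_jW_e^{s+1}-\beta_iW_e$.

The term $Q_e$ occurs only in the dense case, where $s$ is even and $\omega^2=N^{-1/2}$. There, by symmetry and Hoeffding's inequality on a fine grid of times, w.h.p.

$$\frac1N\sum_{l\text{ cold}}\kappa_l\bar V_{il}\bar V_{kl}^{s+1}=\lambda\delta_{ik}+O_\prec(N^{-1/2}).\tag{12}$$

On cold entries $\partial_z\phi_l\prec1$. Hence (a) gives $L_{ik}\prec N^\sigma\omega$ for $i\ne k$ when neither row is finished. Use this on the two windows, use (c) when both rows wait, and use the smallness of $m_k$ when row $k$ is finished. Up to the time when row $i$ finishes, we obtain

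$$\int m_k|L_{ik}|\,du\prec N^{\sigma-1/2},\qquad k\ne i.\tag{13}$$

The unpicked entries $(k,j)$ thus contribute $O_\prec(N^\sigma\Delta)$ to $\int Q_e$. A pick $(k,j)$ occurs in $Q_e$ only when $e$ is unpicked. By (9) and Cauchy–Schwarz on the windows, it contributes $O_\prec(N^{\sigma-1/2}+N^\sigma\omega^{3/2})=O_\prec(\omega)$.

Now insert (11) in (5). For a waiting pick, (c), (8), (10), and (13) give

$$z_e-Z_e\prec N^\sigma\Delta\le N^{-2\sigma}\omega.$$

For an unpicked entry, the first two terms of (11) add $O_\prec(\omega)$ during $[D_e-\omega,D_e+\omega]$. Therefore

$$z_e-Z_e\prec\omega,\qquad u\le D_e+\omega.\tag{14}$$

After $D_e+\omega$, equation (11) gains a damping term of rate at least $N^{s/2-o(1)}$, because the factor $m_k$ of a finished row is frozen. Its first term is then negligible. Its second term and $Q_e$ are $O_\prec(\sqrt N)$, and both vanish if $s=1$. With (10), this gives $|W_e|\le B_e/2+o(1)$.

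Finally, for the pick $e$ of row $k$, we have $Q_e\prec M$ and

$$|\xi_k|\le m_k^2(R_e+Q_e)+m_k|L_{kk}|y_k.$$

Its integral from $T_k-\omega$ is $O_\prec(\Delta+M\omega+1)=O_\prec(1)$. This improves (a) and (b).

*Step 6: Improvement of (c).* Only the dense case needs proof. A direct Lipschitz estimate would lose a factor $P$ in Gronwall's inequality. Symmetry removes this loss.

For a waiting row $i$ and a cold column $l$,

$$V_{il}'=\kappa_lV_{il}^{s+1}-\sum_hE_{ih}W_{hl},\qquad E_{ih}=a^2m_h(H_{ih}-\lambda\delta_{ih}).$$

If $i,h$ both wait, Hölder's inequality bounds the hot part of $H_{ih}$ by $O_\prec(\omega^{-r/s}/N)=O_\prec(N^{-1/2})$. With (8), this gives

$$|E_{ih}|\le|L_{ih}-\lambda\delta_{ih}|+O_\prec(N^{-1/2}).\tag{15}$$

Also $\sum_h\int|E_{ih}|\prec\omega$. This follows from (c), (13), (15), and Step 4 with $|V_{hj}|/n_j$ replaced by $m_h$.

By (14), $W_{hl}-\bar V_{hl}\prec\omega$ for unfinished rows, and finished rows contribute negligibly. Variation of constants gives

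$$W_{il}(u)-\bar V_{il}(u)=\sum_h\int_{[0,u]}J_{il}(u,v)\bar V_{hl}(v)\,\nu_{ih}(dv)+O_\prec(N^{-1/2}).\tag{16}$$

Here $\nu_{ih}$ has an atom $E^0_{ih}$ at zero and density $-E_{ih}$. The factor $J_{il}=(\bar V_{il}(u)/\bar V_{il}(v))^{s+1}$ is even in $Z_{il}$ and is at most $\eta^{-C}$.

Insert (16) in $L_{ik}$ for waiting rows $i,k$. The term of order zero is (12), and the quadratic remainder is $O_\prec(\omega^2)$. The coefficients of $\nu_{ih}(dv)$ and $\nu_{kh}(dv)$ are, respectively,

$$\frac1N\sum_{l\text{ cold}}\kappa_lJ_{il}\bar V_{hl}(v)\bar V_{kl}(u)^{s+1},\qquad\frac{s+1}N\sum_{l\text{ cold}}\kappa_lJ_{kl}\bar V_{hl}(v)\bar V_{il}(u)\bar V_{kl}(u)^s.$$

These depend only on $\mathbf Z$. Their summands and the time derivatives of the summands are $O_\prec(1)$. As in (12), they are w.h.p. uniformly within $O_\prec(N^{-1/2})$ of their means.

Since $s$ is even, the first mean vanishes unless $h=k$, and the second vanishes unless $h=i$. The surviving means are at most $\eta^{-C}$. Let $\chi(u)$ be the maximum of $|L_{ik}-\lambda\delta_{ik}|$ over waiting rows. By (15),

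$$\chi(u)\le N^{-1/2+o(1)}+2\eta^{-C}\int_0^u\chi.$$

Because $\eta^{-C}=o(\log N)$, Gronwall's inequality gives $\chi\prec N^{-1/2}$. This improves (c).

*Step 7: The limit.* Return to (1) at the time corresponding to $u=1+\omega$. Let $\varepsilon(t)$ be the largest modulus of an unpicked entry in a matched row or column. Initially $\varepsilon\le e^{-N^{1/5}}$, and each leftover entry equals $-N^{-1/2+o(1)}$. By normalization, each pick has square at least $1-N\varepsilon^2$.

Let $\kappa_*$ be the least positive cumulant. An entry counted in $\varepsilon$ is damped at rate at least $(1-o(1))\kappa_*$ by a pick in its row or column. Every other term in its equation is $O_\prec(\varepsilon^2)$, or is at most $\varepsilon|F_e|$ for a leftover $e$. Hence the upper derivative satisfies

$$\dot\varepsilon\le-\Big((1-o(1))\kappa_*-N^3\varepsilon-\sum_{e\text{ left over}}|F_e|\Big)\varepsilon.$$

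Leftover entries exist only for odd $r$, and they satisfy

$$\dot G_e=\kappa_jG_e^{s+1}+O_\prec\Big(\max_{e'\text{ left over}}|G_{e'}|^{s+3}+N^2\varepsilon\Big).$$

Suppose that $\varepsilon$ decays at rate at least $\kappa_*/2$, and that each leftover $|G_e|^{-s}$ grows at a rate between $s\kappa_j/2$ and $2s\kappa_j$. The leftover entries then stay within a factor $N^{o(1)}$ of one another and decay only polynomially. All error terms above are negligible, so both properties persist for all time. Thus $\varepsilon$ and the leftover entries tend to zero. □

## IV. Number of Runs

A *run* follows (1) as $t\to\infty$ from a fresh uniform start with $P$ outputs. The extracted sources are then removed by deflation. Let $\mathcal R$ be the number of runs needed to obtain all desired sources. Theorem 1 holds along every admissible sequence of cumulants, so it applies to any fixed number of successive runs.

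We first consider asymmetric sources in a symmetric background.

*Theorem 2:* Under Assumptions 1–4, let $r$ be odd. Suppose that $K\le P$ desired sources have $\kappa_j=1$ and all others have $\kappa_j=0$.

1. The number found in one run has, up to $o(1)$ in total variation, the law at time $\log2$ of the chain that starts at zero and moves from $k$ to $k+1$ at rate $(P-k)(K-k)$.
2. If $P-K\to\infty$, then $\mathcal R=1$ w.h.p.
3. If $K=P$, then

$$\Pr(\mathcal R=1)=\binom{2P}P^{-1}\sum_{k=-P}^P(-1)^k\binom{2P}{P+k}2^{-k^2}+o(1).\tag{17}$$

If $K=P\to\infty$, this tends to $\sum_{k\in\mathbb Z}(-1)^k2^{-k^2}=0.1211\ldots$, while $\mathcal R\le2$ w.h.p.

*Proof:* After $k$ picks, $(P-k)(K-k)$ entries remain in the desired columns. They share the clock (2), which equals $\log2$ at level zero. This is the usual memoryless description of a greedy assignment, and it gives part 1.

The mean completion time is $\sum_{f=1}^K1/(f(f+P-K))$. This tends to zero when $P-K\to\infty$, which gives part 2.

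For $K=P$, the completion time is a sum of independent exponentials of rates $1,4,\ldots,P^2$. Its tail at time $x$ is $\sum_kc_ke^{-k^2x}$, where

$$c_k=\prod_{j\ne k}\frac{j^2}{j^2-k^2}=\frac{2(-1)^{k-1}(P!)^2}{(P-k)!(P+k)!}.$$

This gives (17) and its limit. The mean time until only $f$ sources are missing is at most $1/f$. The number missed is therefore bounded in probability, and part 2 applies to the second run. □

We next let all $N$ sources compete. For kurtosis, the parameter $\rho$ below is the ratio of the desired kurtosis to the background kurtosis.

*Theorem 3:* Under Assumptions 1–4, let $r$ be even and $P\to\infty$. Suppose that $P$ desired sources have $\kappa_j=1$ and all others have $\kappa_j=\rho^{-s/2}$, with $\rho>1$ fixed. Put

$$p_N=\Gamma(1+1/\rho)\sqrt\rho\;N^{-1/\rho}(\pi\log N)^{(1-\rho)/(2\rho)},$$

and suppose that $Pp_N/\log P\to c\in[0,\infty]$. If $c=0$, then $\mathcal R\to\infty$ in probability. If $c>0$ and $1/c$ is not a positive integer, then w.h.p.

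$$\mathcal R=2+\lfloor1/c\rfloor.\tag{18}$$

Thus one run fails w.h.p., exactly two are needed for $c>1$, and exactly three are needed for $1/2<c<1$. Within Assumption 2, the case $c>0$ requires $\rho>4$.

*Proof:* In a given run, let $b_i$ be the largest background score of row $i$. Let $\pi_i$ be the conditional probability that a desired score exceeds $b_i$. Then $\pi_i=\psi(U_i)$, where $U_i$ is the minimum of $(1-o(1))N$ uniform variables and

$$\psi(u)=\tau\big(\tau^{-1}(u)/\sqrt\rho\big)\sim\sqrt\rho\;u^{1/\rho}\big(\pi\log(1/u)\big)^{(1-\rho)/(2\rho)}\qquad(u\to0).$$

The ratio $\psi(x/N)/\psi(1/N)$ tends to $x^{1/\rho}$ and is at most $C(1+x)$. So the independent variables $\pi_i/p_N$ have means tending to one, bounded second moments, and a limit law with no atom at zero. In particular, $\sum_i\pi_i\sim Pp_N$ and $\max_i\pi_i\to0$ in probability.

Since $P^2=o(N)$, the scores $b_i$ lie in distinct columns w.h.p. Each row then picks either a desired source or its own best background source.

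Suppose that $m$ desired sources remain, and condition on the background scores. A desired source is missed if its score is below $b_i$ in every row. These events are independent, so the number missed is at least a binomial variable with parameters

$$m\quad\text{and}\quad\prod_i(1-\pi_i)=e^{-(1+o(1))Pp_N}.\tag{19}$$

If $c=0$, then $P^{1-o(1)}$ sources remain after any fixed number of runs. This proves the first claim.

Now let $c>0$. If a desired source is missed, deleting its column does not change the matching. In the matching without that column, at least $P-m$ rows pick their score $b_i$, and the deleted column must lose in all of them. If $m=o(P)$, Cauchy–Schwarz shows that any $m$ of the $\pi_i$ sum to $o(Pp_N)$. The probability of missing the source is then at most $e^{-(1-o(1))Pp_N}$, matching (19).

It remains to show that the first run misses $o(P)$ sources, but at least a constant multiple of $1/p_N$.

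Suppose that it misses $\epsilon P$ sources. Then $\epsilon P$ rows pick background sources. For some $\epsilon'>0$, w.h.p. at least half of these rows have $\pi_i\ge\epsilon'p_N$. All missed sources lose in these rows. A union bound over the two sets gives probability at most $4^P\exp(-\epsilon^2\epsilon'P^2p_N/2)$, which tends to zero.

For the lower bound, stop at the level that a background score exceeds with probability $1/N$. The clock of the desired columns then has a value $\Lambda\asymp p_N$. Put $n=\lfloor1/(8\Lambda)\rfloor$, so that $n\to\infty$ and $n=o(P)$.

Free rows never outnumber free desired columns. Once at most $2n$ such columns remain, desired picks therefore occur at rate at most $4n^2$. Their number is dominated by a Poisson variable of mean $n/2$, so at least $n$ desired columns stay free w.h.p. Until $n/2$ background picks have occurred, at least $n/2$ rows are then free. Each has total background rate $1+o(1)$ over this range of levels. Hence at least $n/4$ background picks occur w.h.p., and each costs one desired source.

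If $c=\infty$, the first run fails and the second succeeds. If $0<c<\infty$, the first run leaves $P^{1-o(1)}$ sources. By (19) and Markov's inequality, $k$ further runs leave $P^{1-kc+o(1)}$ sources when $kc<1$, and none when $kc>1$. This gives (18). □

## V. Comparison With the Published Simulation

The experiment in [1] used $r=3$, $P=5$, five identically distributed asymmetric sources, and 95 symmetric sources.

In the chain of Theorem 2, the first run misses zero, one, two, or three sources with probabilities $0.2255$, $0.6015$, $0.1661$, and $0.0069$. A run with one, two, or three sources left finds them all with probabilities $0.9688$, $0.8965$, and $0.7550$. Composing the runs gives Table I. No parameter is fitted.

**TABLE I. Probability of recovering all five sources**

| Runs allowed | 1 | 2 | 3 |
|---|---|---|---|
| Theorem 2, $N\to\infty$ | 22.5% | 96.2% | 99.9% |
| Reported in [1], 100 trials | 22% | 96% | 100% |

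This comparison is not a theorem about that experiment. It had $N=100$, its sample size is not reported, and the activation in [1] includes the sign of the current output skewness. The agreement suggests that these signs were effectively fixed, independently of the initial overlaps. In (1), a source is missed precisely when every output that is still free starts with the wrong sign on it.

## VI. Conclusion

Under Assumptions 1–4, the sources returned by the cumulant gradient flow are determined w.h.p. by a greedy matching of its initial condition. This gives the law of the extracted set and, in the two source models of Section IV, the number of runs. For $P$ strong sources in a weaker non-Gaussian background, the rule of two or three runs holds above a threshold $P=N^{1/\rho+o(1)}$ and fails below it. Larger $P$, finite samples, unequal weights, and adaptive signs for odd orders remain open.
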